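\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Necessary and sufficient conditions in the CLT for the LUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all Borel functions $f$ for which the linear spectral statistic of the Laguerre Unitary Ensemble (LUE), recentred but not rescaled, converges to a Gaussian. For $m\times n$ data with $m-n$ fixed, this happens if and only if the limiting variance functional of $f$ is finite and $f(4+r)-f(4-r)$ has approximate limit $0$ as $r\downarrow0$. No boundedness or integrability is assumed. Under a growth condition, the variance converges to a finite value of the functional if and only if the same difference tends to $0$ in mean square. Both results also hold, with one condition at each soft edge, for the GUE and for the LUE with $m-n$ increasing to infinity at any rate, once the spectrum is mapped onto a fixed interval. For bounded $f$ and fixed $m-n$ we decide exactly when a limit law exists. Every such law is that of a Gaussian plus an independent sum of i.i.d.\ variables indexed by the positive points of the Airy process.
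\end{abstract}

\maketitle

\section{Introduction and main results}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of a random Hermitian matrix. The linear spectral statistic (LSS) of a Borel function $f:\RR\to\RR$, and its centred version when the mean exists, are
\[
\cN_n[f]:=\sum_{j=1}^nf(\lambda_j),\qquad \cN_n^\circ[f]:=\cN_n[f]-\EE\,\cN_n[f].
\]
Our main example is the Laguerre Unitary Ensemble (LUE) $\frac1nX^*X$, where $X$ is an $m\times n$ matrix of i.i.d.\ standard complex Gaussians and $\alpha:=m-n\ge0$. For fixed $\alpha$ the eigenvalues fill $[0,4]$, with a hard edge at $0$ and a soft edge at $4$. If $f$ is smooth and bounded, then $\cN_n^\circ[f]$ converges without normalization to a Gaussian of variance
\begin{equation}\label{eq:V}
V[f]:=\int_0^4\!\!\int_0^4F_f(x,y)\,\Xi(x,y)\,dx\,dy,
\end{equation}
where
\[
F_f(x,y):=\Big|\frac{f(x)-f(y)}{x-y}\Big|^2,\qquad \Xi(x,y):=\frac{x(4-y)+y(4-x)}{8\pi^2\sqrt{x(4-x)y(4-y)}}\ge\frac1{4\pi^2}.
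\]

Johansson \cite{Johansson} proved a CLT of this kind for invariant ensembles, and conjectured that finiteness of the limiting variance is the only condition needed. For Haar unitary matrices, whose spectrum has no edge, this is true \cite{DE}. For Wigner and sample covariance matrices the required regularity was lowered in \cite{LP,Shcherbina,SW}. For test functions supported in the bulk, $H^{1/2+\epsilon}$ was reached by Landon and Sosoe \cite{LS} for smooth Wigner matrices, and recently by Zhang \cite{Zhang} for Gaussian $\beta$-ensembles with $\beta\le2$.

The two works closest to ours are those of Kopel and Hu. Kopel \cite{Kopel} stated the conjecture as a theorem for the Gaussian Unitary Ensemble (GUE) and all bounded $f$; as noted in \cite{Hu}, his treatment of the edges appears incomplete. Hu \cite[Theorem 1.1, Corollary 1.3]{Hu} considered the LUE with fixed $\alpha$. He proved that $\Var\cN_n[f]\to V[f]$, and that the CLT holds, if $f$ is bounded and for some $\epsilon>0$
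\begin{equation}\label{eq:Hu}
\int_0^{4+\epsilon}\!\!\int_0^{4+\epsilon}F_f(x,y)\bigg(\Big|\frac{(4-x)y}{(4-y)x}\Big|^{1/2}+\Big|\frac{(4-y)x}{(4-x)y}\Big|^{1/2}\bigg)dx\,dy<\infty.
\end{equation}
He remarked that some condition beyond the soft edge should be needed, that \eqref{eq:Hu} might not be the best one, and that the result should extend to other aspect ratios and to the GUE.

In this paper we find the exact condition. It involves no smoothness outside $[0,4]$, and we prove that it is necessary as well as sufficient. Define the edge scales
\[
h_0=h_0(n):=(n^{-1/2}-m^{-1/2})^{4/3},\qquad h_4=h_4(n):=(n^{-1/2}+m^{-1/2})^{4/3}.
\]
We treat three cases, in which $\cE$ denotes the set of soft edges.
\begin{itemize}
\item[(H)] $\alpha$ is fixed, the $\lambda_j$ are the eigenvalues of $\frac1nX^*X$, and $\cE=\{4\}$. This is the setting of \cite{Hu}.
\item[(S)] $\alpha=\alpha_n\to\infty$, and either $\alpha_n$ is nondecreasing or $\liminf m/n>1$. The $\lambda_j$ are the images of the eigenvalues of $X^*X$ under an affine map which sends $(\sqrt m-\sqrt n)^2$ to $o(h_0)$ and $(\sqrt m+\sqrt n)^2$ to $4+o(h_4)$. Here $\cE=\{0,4\}$.
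\item[(G)] The $\lambda_j-2$ are the eigenvalues of the GUE with limiting spectrum $[-2,2]$. Here $\cE=\{0,4\}$, and we put $m=\infty$ in $h_0$ and $h_4$.
\end{itemize}
Up to a fixed affine change of variable, (S) includes $\frac1nX^*X$ when $m=n/d+o(n^{1/3})$ with $0<d<1$.

Let $\sigma_4=1$ and $\sigma_0=-1$. For $E\in\cE$, the mismatch of $f$ across $E$ is
\[
\Delta_E(r):=f(E+\sigma_Er)-f(E-\sigma_Er)\quad\text{for }0<r<1,\qquad \Delta_E(r):=0\quad\text{otherwise}.
\]
Let $(\zeta_j)$ be the Airy point process, the determinantal process with kernel
\[
K_{\Ai}(s,t)=\frac{\Ai(s)\Ai'(t)-\Ai'(s)\Ai(t)}{s-t}=\int_0^\infty\Ai(s+r)\Ai(t+r)\,dr .
\]
The number $N_+$ of its positive points has mean $\tau:=1/(6\sqrt3\,\pi)$; see \eqref{eq:Mellin}. We put
\[
Y_E(h):=\sum_j\Delta_E(h\zeta_j),\qquad h>0.
\]
We can now state our results.

\begin{theorem}\label{thm:var}
Assume (H), (S) or (G), and let $\int f(x)^2e^{-c|x|}dx<\infty$ for some $c>0$. Then $\liminf_n\Var\cN_n[f]\ge V[f]$. Suppose that $V[f]<\infty$, and let
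\[
M[f]:=\sum_{E\in\cE}\limsup_{h\downarrow0}\frac1h\int_0^h\Delta_E(r)^2dr\in[0,\infty].
\]
Then, with a constant $C$ independent of $f$,
\begin{equation}\label{eq:twosided}
C^{-1}M[f]\le\limsup_{n\to\infty}\Var\cN_n[f]-V[f]\le CM[f].
\end{equation}
In particular, $\Var\cN_n[f]\to V[f]$ if and only if $M[f]=0$. If $M[f]<\infty$, then
\begin{equation}\label{eq:varexp}
\Var\cN_n[f]=V[f]+\sum_{E\in\cE}\Var Y_E(h_E)+o(1).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:clt}
Assume (H), (S) or (G), and let $f:\RR\to\RR$ be any Borel function.
\begin{itemize}
\item[(a)] If $V[f]=\infty$, then $\sup_{c\in\RR}\PP(|\cN_n[f]-c|\le L)\to0$ for every $L>0$.
\item[(b)] If $V[f]<\infty$, there are constants $\mu_n$ such that for every $t\in\RR$,
\[
\EE\,e^{it(\cN_n[f]-\mu_n)}=e^{-t^2V[f]/2}\prod_{E\in\cE}\EE\,e^{itY_E(h_E)}+o(1).
\]
\item[(c)] There are constants $c_n$ for which $\cN_n[f]-c_n$ converges in distribution to a (possibly degenerate) Gaussian if and only if
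\begin{equation}\label{eq:cond}
V[f]<\infty\qquad\text{and}\qquad\lim_{h\downarrow0}\frac1h\int_0^h\min(\Delta_E(r)^2,1)\,dr=0\quad\text{for all }E\in\cE.
\end{equation}
The limit then has variance $V[f]$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:laws}
Assume (H), and let $f$ be a bounded Borel function. There are constants $c_n$ for which $\cN_n[f]-c_n$ converges in distribution if and only if $V[f]<\infty$ and the law of $\Delta_4(r)$, for $r$ uniform on $(0,h)$, has a weak limit $\nu$ as $h\downarrow0$. In that case
\[
\cN_n^\circ[f]\ \Longrightarrow\ Z+\sum_{j=1}^{N_+}\xi_j-\tau\,\EE\,\xi_1,
\]
where $Z\sim N(0,V[f])$, each $\xi_j$ has law $\nu$, and $Z,N_+,\xi_1,\xi_2,\dots$ are independent.
\end{theorem}

\begin{corollary}\label{cor}
Assume (H), (S) or (G).
\begin{itemize}
\item[(i)] If $f$ satisfies the growth condition of Theorem \ref{thm:var} and $\Var\cN_n[f]\to V[f]<\infty$, then $\cN_n^\circ[f]\Rightarrow N(0,V[f])$.
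\item[(ii)] If a Borel function $f$ is continuous at the points of $\cE$, then $\cN_n[f]$ converges to a Gaussian after some centring if and only if $V[f]<\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
In (i) we have $M[f]=0$, so \eqref{eq:cond} holds and $\cN_n[f]-c_n\Rightarrow N(0,V[f])$ for some $c_n$. A tight sequence with bounded variances is bounded in $L^2$, so $\EE\,\cN_n[f]-c_n\to0$. Part (ii) is immediate from Theorem \ref{thm:clt}(c).
\end{proof}

These statements contain Hu's theorem. Indeed, \eqref{eq:Hu} makes $F_f$ integrable on $[0,4+\epsilon]^2$. Comparing both values $f(4\pm r)$ with $f(y)$ and averaging over $|y-4|<h$, we get
\[
\frac1h\int_0^h\Delta_4^2\le4\iint_{[4-h,4+h]^2}F_f\longrightarrow0 .
\]
Condition \eqref{eq:Hu} is not necessary, even for continuous functions supported in $[0,4]$. The function $\one_{[0,4)}(x)\,(\log\frac5{4-x})^{-1/2}$ violates it, but has $V[f]<\infty$ and $M[f]=0$.

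Corollary \ref{cor}(ii) is Johansson's conjecture for these ensembles, together with its converse, for functions continuous at the soft edges. Without an edge condition, the conjecture and \cite[Theorem 1]{Kopel} fail. This much is already visible from the classical edge limit \cite{Forrester,TWAiry}: the function $\one_{(4,\infty)}$ has $V=0$, and its statistic converges to $N_+$. For the GUE this example is studied in detail in \cite{BCI}.

Theorem \ref{thm:laws} describes all the limits that bounded functions can produce in case (H). Every compactly supported $\nu$ occurs: take $\Delta_4(r)=q(\{1/r\})$, where $q$ is the quantile function of $\nu$ and $\{\cdot\}$ is the fractional part. If $\Delta_4(r)=\sin\log r$, there is no limit. For unbounded $f$, or with two soft edges, Theorem \ref{thm:clt}(b) reduces the study of non-Gaussian limits to the Airy process, but we do not classify them.

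\subsection{Methodology}
The proofs have four steps.
\begin{enumerate}
\item We dominate $(x-y)^2K_n(x,y)^2$, where $K_n$ is the correlation kernel, by a weight independent of $n$. This strategy, and the use of sums and differences of consecutive Laguerre functions, are Hu's \cite{Hu}, building on \cite{Kopel}. To allow $\alpha$ to vary, we replace special function asymptotics by a first order system as in \cite{TW} and an energy function of Sonin type \cite[\S7.31]{Szego}.
\item We write $f=f^*+g$, where $f^*\in H^{1/2}(\RR)$ extends $f|_{[0,4]}$ by reflection. Then $\cN_n[f^*]$ is asymptotically Gaussian, and $\cN_n[g]$ sees only the eigenvalues outside $[0,4]$. The two decouple by an analogue of the product formula for Toeplitz matrices. Related independence results appear in \cite{Banerjee,Bornemann}.
\item For necessity, $\cN_n[f]$ may have no moments. We bound its characteristic function in terms of the variance of $\cN_n[e^{itf}]$, and recover the regularity of $f$ from that of the functions $e^{itf}$.
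\item For Theorem \ref{thm:laws}, we recover the moments of $\nu$ one at a time by Wiener's Tauberian theorem.
\end{enumerate}

\subsection{On notation and convention}
Estimates are claimed for all sufficiently large $n$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We use $V$ also for complex functions, and extend $\Xi$ by zero outside $[0,4]^2$. We write $\|\varphi\|_{H^{1/2}}^2=\int_\RR|\varphi|^2+\iint_{\RR^2}F_\varphi$ and $\mathcal O=\RR\setminus[0,4]$. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

In all three cases $h_E(n)\to0$ and $h_E(n+1)\ge c\,h_E(n)$ for $E\in\cE$. This is clear when $h_E\asymp n^{-2/3}$. Otherwise $E=0$ and $\alpha_n$ is nondecreasing, and it follows from $h_0^{3/4}=\frac12\int_0^{\alpha_n}(n+z)^{-3/2}dz$. Comparing $h$ with the last $h_E(n)$ that is at least $h$, we obtain for every Borel $G\ge0$
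\begin{equation}\label{eq:scales}
\limsup_{h\downarrow0}\frac1h\int_0^hG\le C\limsup_{n\to\infty}\frac1{h_E}\int_0^{h_E}G .
\end{equation}

\section{Convergence of variance (proof of Theorem \ref{thm:var})}

\subsection{Relevant asymptotics and background}
The $\lambda_j$ form a determinantal process whose kernel $K_n$ is that of an orthogonal projection $P$ of rank $n$ on $L^2(\RR)$. For $E,E'\in\cE$ define
\[
\Phi_n(x,y):=\tfrac12(x-y)^2K_n(x,y)^2,\qquad k_n^{EE'}(s,t):=\sqrt{h_Eh_{E'}}\,K_n(E+\sigma_Eh_Es,\,E'+\sigma_{E'}h_{E'}t).
\]
Let $\Theta(x,y):=\Theta_0(x,y)+\Theta_0(y,x)$, where
\[
\Theta_0(x,y):=\max\Big(1,\frac{|x|}{|y|}\Big)^{1/2}\max\Big(1,\frac{|y-4|}{|x-4|}\Big)^{1/2}.
\]

\begin{prop}\label{prop:kernel}
In cases (H), (S) and (G) the following hold.
\begin{itemize}
\item[(i)] $\iint G\,\Phi_n\to\iint G\,\Xi$ for every continuous $G$ of polynomial growth.
\item[(ii)] $\Phi_n\le C\Theta$ on $\RR^2$.
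\item[(iii)] $k_n^{EE'}\to\delta_{EE'}K_{\Ai}$ locally uniformly, and $k_n^{EE}(s,s)\le Ce^{-s}$ for $s\ge0$.
\end{itemize}
\end{prop}

The Airy limit is classical for fixed $\alpha$ and for the GUE \cite{Forrester,TWAiry}. We give one proof for all cases. Until the last paragraph of that proof, we use the coordinate $x$ in which $(\sqrt m\mp\sqrt n)^2$ are sent exactly to $0$ and $4$. Thus an eigenvalue $z$ of $X^*X$ is written
\[
z=\sqrt{mn}\,(x-x_*),\qquad x_*:=-(\sqrt m-\sqrt n)^2/\sqrt{mn}.
\]
Then $K_n(x,y)=\sum_{k<n}\psi_k(x)\psi_k(y)$, with the orthonormal functions
\[
\psi_k(x)=(-1)^k(mn)^{1/4}\Big(\frac{k!}{(k+\alpha)!}\Big)^{1/2}z^{\alpha/2}e^{-z/2}L_k^{\alpha}(z)\,\one_{z>0}.
\]
They satisfy $x\psi_k=a_{k+1}\psi_{k+1}+b_k\psi_k+a_k\psi_{k-1}$, where
\[
a_k^2=\frac{k(k+\alpha)}{mn},\qquad b_k=2+\frac{2(k-n)+1}{\sqrt{mn}}.
\]
In case (G) we take the Hermite functions of the weight $e^{-n(x-2)^2/2}$, with $a_k^2=k/n$, $b_k=2$ and $x_*=-\infty$. In every case $a_n=1$, and
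\begin{equation}\label{eq:rec}
a_{n+j}\to1,\qquad b_{n+j}\to2\qquad\text{for each fixed }j\in\mathbb Z.
\end{equation}

Set $u=(\psi_n+\psi_{n-1})/\sqrt2$ and $v=(\psi_n-\psi_{n-1})/\sqrt2$. The Christoffel--Darboux formula becomes
\begin{equation}\label{eq:CD}
(x-y)K_n(x,y)=v(x)u(y)-u(x)v(y).
\end{equation}
The identities $z(L_n^\alpha)'=nL_n^\alpha-mL_{n-1}^\alpha$ and $z(L_{n-1}^\alpha)'=nL_n^\alpha-(m-z)L_{n-1}^\alpha$ (see \cite[\S5.1]{Szego}) give
\[
\psi_n'=w\,\big(2\psi_{n-1}-(x-2)\psi_n\big),\qquad \psi_{n-1}'=w\,\big((x-2)\psi_{n-1}-2\psi_n\big),
\]
with $w=mn/(2z)$. The Hermite functions obey the same equations with $w=n/2$. Hence, for $x>x_*$,
\begin{equation}\label{eq:ODE}
u'=-w\,x\,v,\qquad v'=w\,(4-x)\,u,\qquad \frac1{w(x)}=\frac{h_0^{3/2}(4-x)+h_4^{3/2}x}2 .
\end{equation}

Write $R(x)=x(4-x)$. By \eqref{eq:rec},
\[
\int x^k\psi_{n+i}\psi_{n+j}\,dx\to\frac1\pi\int_0^\pi(2+2\cos\vartheta)^k\cos((i-j)\vartheta)\,d\vartheta .
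\]
Therefore, in the sense of moments,
\begin{equation}\label{eq:weak}
u^2\to\frac{x\,\one_{(0,4)}}{2\pi\sqrt R},\qquad v^2\to\frac{(4-x)\one_{(0,4)}}{2\pi\sqrt R},\qquad uv\to0,\qquad\Phi_n\to\Xi ,
\end{equation}
where the last limit follows from the others and \eqref{eq:CD}. The densities $u^2$, $v^2$ and $\Phi_n$ are nonnegative and their limits have compact support. So they also converge weakly, and against continuous functions of polynomial growth.

\begin{lemma}[Bulk]\label{lem:bulk}
On $(0,4)$ let $A:=((4-x)u^2+xv^2)/\sqrt R$ and $\eta:=1/(wR^{3/2})$. The set $\{\eta\le\frac12\}$ is an interval, and uniformly on it
\[
|\log(\pi A)|\le4\eta+o(1).
\]
In particular, $u^2\le C\sqrt{x/(4-x)}$ and $v^2\le C\sqrt{(4-x)/x}$ there.
\end{lemma}
\begin{proof}
The function
\begin{equation}\label{eq:eta}
\eta=\tfrac12h_0^{3/2}x^{-3/2}(4-x)^{-1/2}+\tfrac12h_4^{3/2}x^{-1/2}(4-x)^{-3/2}
\end{equation}
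is convex, and tends to $0$ uniformly on $[1,3]$. From \eqref{eq:ODE},
\[
A'=\frac{2(xv^2-(4-x)u^2)}{R^{3/2}}=-2\eta\,(uv)'.
\]
Thus $\tilde A:=A+2\eta uv$ satisfies $\tilde A'=2\eta'uv$. We have $2|uv|\le A$, and $A>0$ since $u$ and $v$ have no common zero. Where $\eta\le\frac12$, it follows that $|\log(\tilde A/A)|\le2\eta$ and $|(\log\tilde A)'|\le2|\eta'|$. By convexity, the variation of $\eta$ between $2$ and $x$ is at most $\eta(x)+\eta(2)$. Hence
\[
|\log(A(x)/A(2))|\le4\eta(x)+4\eta(2).
\]
Finally $\int_1^3A\to2/\pi$ by \eqref{eq:weak}, which forces $A(2)\to1/\pi$.
\end{proof}

At a soft edge $E$, put $h=h_E$ and $x=E+\sigma_Ehs$, and define
\[
(U,W)(s):=\begin{cases}\big(2^{-1/2}h^{1/4}u(x),\,-2^{1/2}h^{-1/4}v(x)\big),&E=4,\\[2pt] \big(2^{-1/2}h^{1/4}v(x),\,-2^{1/2}h^{-1/4}u(x)\big),&E=0.\end{cases}
\]
By \eqref{eq:CD}, $k_n^{EE}(s,t)=(U(s)W(t)-W(s)U(t))/(s-t)$.

\begin{lemma}[Soft edge]\label{lem:soft}
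We have $\eta(E-\sigma_Eh)\to\frac14$, and $k_n^{EE}\to K_{\Ai}$ locally uniformly. For $s\ge-1$,
\[
U(s)^2+k_n^{EE}(s,s)\le Ce^{-\sqrt2\,s},\qquad W(s)^2\le C .
\]
\end{lemma}
\begin{proof}
Since $w(E)=1/(2h^{3/2})$, the system \eqref{eq:ODE} becomes
\begin{equation}\label{eq:UW}
U'=\omega\beta W,\qquad W'=\omega sU,\qquad \beta(s):=1+\frac{hs}4,\qquad\omega(s):=\frac{w(x)}{w(E)}=\frac1{1+\theta s},
\end{equation}
where $\theta=\sigma_Eh/(E-x_*)$. If $E=4$, or in case (G), then $0\le\theta\le h/4$, and we put $s_*=\infty$. In the remaining case $\theta<0$, we put $s_*=1/|\theta|$, and
\[
|\theta|^{3/2}=\frac{\sqrt m+\sqrt n}{\alpha\,(mn)^{1/4}}\le\frac{2(1+\alpha)^{1/4}}\alpha\to0 .
\]
Thus $\theta\to0$ always. Also $U,W\to0$ as $s\uparrow s_*$, by exponential decay or because of the factor $z^{\alpha/2}$. Beyond a finite $s_*$, both functions and the kernel vanish.

\emph{Decay.} On $[0,s_*)$ we have $(UW)'=\omega(\beta W^2+sU^2)\ge0$, so $UW\le0$. By \eqref{eq:UW}, $U^2$ and $W^2$ are nonincreasing there. Next,
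\[
0\le k_n^{EE}(s,s)=\omega\beta D,\qquad D:=W^2-sU^2/\beta,\qquad D'=-U^2/\beta^2 .
\]
From $D\ge0$ and $UW\le0$ we get $(U^2)'\le-2\kappa U^2$, where $\kappa:=\omega\sqrt{s\beta}$. For $1\le s\le r<s_*$ we have
\[
\sqrt2\,\kappa(r)\ge\max(1,\omega(s)).
\]
Indeed, if $\theta\ge0$ then $1/\beta\le\omega\le1$ and $r/\beta(r)\ge\frac12$. If $\theta<0$, then $\omega$ is increasing and at least $1$. Consequently $U(s)^2\le U(1)^2e^{-\sqrt2(s-1)}$ for $s\ge1$. Since $D\to0$ at $s_*$, also
\[
k_n^{EE}(s,s)\le\omega(s)\int_s^{s_*}U^2\le\sqrt2\int_s^{s_*}\kappa U^2\le U(s)^2\qquad(1\le s<s_*).
\]

\emph{Convergence.} For fixed $s<0$ we have $\eta(x)\to\frac14|s|^{-3/2}$ and $A(x)=(|s|U^2+\beta W^2)/\sqrt{|s|\beta}$. By Lemma \ref{lem:bulk}, $(U,W)(-1)$ is bounded. By \eqref{eq:UW}, every subsequence has a further one along which $(U,W)$ converges in $C^1_{\rm loc}(\RR)$ to $(U_\infty,U_\infty')$, where $U_\infty''=sU_\infty$. As $U_\infty^2$ is nonincreasing on $[0,\infty)$, we have $U_\infty=c_0\Ai$ for some real $c_0$. Lemma \ref{lem:bulk} gives
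\[
\Big|\log\Big(\pi c_0^2\big(|s|^{1/2}\Ai(s)^2+|s|^{-1/2}\Ai'(s)^2\big)\Big)\Big|\le|s|^{-3/2}\qquad(s\le-1).
\]
The inner bracket tends to $1/\pi$ as $s\to-\infty$ \cite[\S9.7]{DLMF}, so $c_0^2=1$. The $C^1_{\rm loc}$ convergence now gives $k_n^{EE}\to K_{\Ai}$ locally uniformly. It also bounds $U$, $W$ and the kernel on $[-1,1]$, which together with the decay estimates completes the proof.
\end{proof}

\begin{lemma}[Hard edge]\label{lem:hard}
In case (H) there is a constant $L_0$ such that $\eta(L_0n^{-2})\le\frac12$, and such that $u^2\le C/n$ and $v^2\le Cn$ on $(x_*,L_0n^{-2}]$.
\end{lemma}
\begin{proof}
Here $h_0^{3/2}\le Cn^{-3}$, $h_4^{3/2}\le4/n$ and $|x_*|\le Cn^{-2}$. The first claim follows from \eqref{eq:eta} for large $L_0$. The inequality $e^{-z/2}|L_k^\alpha(z)|\le\binom{k+\alpha}k$ for $z\ge0$ \cite[18.14.8]{DLMF} gives, on the stated interval,
\[
v^2\le Cn\,\big(n^2(x-x_*)\big)^\alpha\le Cn.
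\]
By \eqref{eq:ODE},
\[
|u'|\le Cn^{3/2}\,\frac{|x|}{x-x_*}\,\big(n^2(x-x_*)\big)^{\alpha/2}.
\]
The integral of the right side over the interval is at most $Cn^{-1/2}$. For $\alpha=0$ this is because $x_*=0$, and for $\alpha\ge1$ because $|x|\le Cn^{-2}$. Finally, $u(L_0n^{-2})^2\le C/n$ by Lemma \ref{lem:bulk}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Part (i) is \eqref{eq:weak}. Put $\ell_E=h_E$ at a soft edge, and $\ell_0=L_0n^{-2}$ in case (H). Let
\[
q(x):=\Big(\frac{|x|+\ell_0}{|x-4|+\ell_4}\Big)^{1/2}.
\]
We claim that $u^2\le Cq$ and $v^2\le C/q$ on $\RR$. On $[\ell_0,4-\ell_4]$ this is Lemma \ref{lem:bulk}, because $\eta\le\frac12$ at both endpoints. At the hard edge it is Lemma \ref{lem:hard}. At a soft edge it amounts to
\[
U^2\le C\Big(\frac{\beta}{1+|s|}\Big)^{1/2},\qquad W^2\le C\Big(\frac{1+|s|}{\beta}\Big)^{1/2}\qquad(s\ge-1).
\]
These follow from Lemma \ref{lem:soft}, since $\frac12\le\beta\le1+|s|$. Now \eqref{eq:CD} yields
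\begin{equation}\label{eq:Phiq}
\Phi_n(x,y)\le C\Big(\frac{q(x)}{q(y)}+\frac{q(y)}{q(x)}\Big).
\end{equation}
As $q(x)/q(y)\le\Theta_0(x,y)$, this proves (ii). It also gives $(k_n^{04})^2\le C(h_0h_4)^{1/2}$ on compact sets, which with Lemma \ref{lem:soft} proves (iii).

It remains to return to the coordinates of (H) and (S). They differ from ours by an affine map of slope $1+o(1)$, which moves each soft edge by $o(h_E)$ and the hard edge by $O(\ell_0)$. The function $\Phi_n$ is invariant under affine changes of coordinate. The limits \eqref{eq:rec} and \eqref{eq:weak} are unaffected, and $q$ changes by a bounded factor, so \eqref{eq:Phiq} persists. The edge variable $s$ becomes $(1+o(1))s+o(1)$. This preserves (iii), since $\sqrt2>1$.
\end{proof}

\subsection{Convergence for $H^{1/2}$ test functions}
For a complex Borel function $\varphi$ put $D_n[\varphi]:=\iint F_\varphi\Phi_n$. Its square root is a seminorm, possibly infinite. Suppose that $\|\varphi P\|_2^2=\int|\varphi(x)|^2K_n(x,x)dx$ is finite, and let $T(\varphi)$ be the operator $P\varphi P$ on the range of $P$. The reproducing property of $K_n$ gives
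\begin{equation}\label{eq:D}
D_n[\varphi]=\|\varphi P\|_2^2-\|T(\varphi)\|_2^2 .
\end{equation}
For two such real functions, the covariance of $\cN_n[\varphi]$ and $\cN_n[\gamma]$ is $\tr(T(\varphi\gamma)-T(\varphi)T(\gamma))$. In particular $\Var\cN_n[\varphi]=D_n[\varphi]$.

The following Hardy-type inequality shows that the singularities of $\Theta$ cost no regularity.

\begin{lemma}\label{lem:hardy}
$\iint F_\varphi\Theta\le C\|\varphi\|_{H^{1/2}}^2$.
\end{lemma}
\begin{proof}
It suffices to treat $\Theta_0=\sqrt{ab}$, where $a$ and $b$ are the two maxima in its definition. If $a>9$ and $b>9$, then $|y|+|x-4|<1$, and
\[
F_\varphi\Theta_0\le C(|\varphi(x)|^2+|\varphi(y)|^2)\,|y|^{-1/2}|x-4|^{-1/2}.
\]
This region is handled by H\"older's inequality and the embedding $H^{1/2}\subset L^6$. Elsewhere $\Theta_0\le3(\sqrt a+\sqrt b)$. By symmetry and translation, it remains to bound the integral of $F_\varphi|x/y|^{1/2}$ over $\{|y|<|x|/4\}$.

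Let $B_k=\{2^k\le|x|<2^{k+1}\}$ and $e_k=\iint_{B_k\times B_{k+1}}F_\varphi$ for $k\in\mathbb Z$, and let the $X_k$ be independent and uniform on $B_k$. The region is covered by the sets $B_j\times B_i$ with $d:=j-i\ge2$. Each contributes at most
\[
C2^{-d/2}\,\EE|\varphi(X_j)-\varphi(X_i)|^2\le C2^{-d/2}d\sum_{k=i}^{j-1}\EE|\varphi(X_{k+1})-\varphi(X_k)|^2\le C2^{-d/2}d\sum_{k=i}^{j-1}e_k .
\]
The total is at most $C\sum_dd^22^{-d/2}\sum_ke_k\le C\iint F_\varphi$.
\end{proof}

\begin{prop}\label{prop:sobolev}
For every complex Borel function $\varphi$ we have $\liminf D_n[\varphi]\ge V[\varphi]$. If $\varphi\in H^{1/2}(\RR)$, then
\begin{equation}\label{eq:sob}
D_n[\varphi]\to V[\varphi]\le C\|\varphi\|_{H^{1/2}}^2,\qquad\iint_{\RR\times\mathcal O}F_\varphi\Phi_n\to0 .
\end{equation}
If $\varphi\in H^{1/2}(\RR)$ is real, then $\cN_n^\circ[\varphi]\Rightarrow N(0,V[\varphi])$.
\end{prop}
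\begin{proof}
The weight $\Theta$ is locally integrable, so $C_c(\RR^2)$ is dense in $L^1(\Theta\,dx\,dy)$. Both $\Phi_n$ and $\Xi$ are at most $C\Theta$. Hence Proposition \ref{prop:kernel}(i) extends to all $G\in L^1(\Theta\,dx\,dy)$. Taking $G=\min(F_\varphi,k)\one_{[0,4]^2}$ and letting $k\to\infty$ proves the first claim. Taking $G=F_\varphi$ and $G=F_\varphi\one_{\RR\times\mathcal O}$, as Lemma \ref{lem:hardy} permits, proves \eqref{eq:sob}.

We use the following theorem of Breuer and Duits \cite[Corollary 2.2]{BD}. If the recurrence coefficients of a sequence of orthogonal polynomial ensembles satisfy \eqref{eq:rec}, then $\cN_n^\circ[p]\Rightarrow N(0,\sum_{k\ge1}k\hat p_k^2)$ for every real polynomial $p$. Here the $\hat p_k$ are the Fourier coefficients of $p(2+2\cos\vartheta)$. The sum equals $V[p]$; see \cite{Johansson} or \cite[Lemma 3.3]{Hu}.

Given $\delta>0$, choose a real $\varphi_1\in C_c^\infty$ with $\|\varphi-\varphi_1\|_{H^{1/2}}<\delta$, and then $p$ with $|p'-\varphi_1'|<\delta$ on $[0,4]$. By Proposition \ref{prop:kernel}(i), $D_n[\varphi_1-p]\to V[\varphi_1-p]\le\delta^2$. With \eqref{eq:sob}, this shows that $\limsup\Var\cN_n[\varphi-p]$ and $V[\varphi-p]$ are at most $C\delta^2$. Letting $\delta\to0$ transfers the CLT from $p$ to $\varphi$.
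\end{proof}

\subsection{Setup for general test functions}\label{sec:setup}
Suppose that $\iint_{[0,4]^2}F_f<\infty$. By Fubini's theorem $f\in L^2[0,4]$. Define $\iota:(-2,6)\to[0,4]$ to be $-x$ for $x<0$, $x$ on $[0,4]$, and $8-x$ for $x>4$. This map is $1$-Lipschitz, piecewise isometric and at most two-to-one, so $\iint_{(-2,6)^2}F_{f\circ\iota}\le4\iint_{[0,4]^2}F_f$. Fix a real $\chi\in C_c^\infty(-2,6)$ equal to $1$ on $[-1,5]$, and set
\[
f^*:=\chi\cdot(f\circ\iota)\in H^{1/2}(\RR),\qquad g:=f-f^* .
\]
Then $g=0$ on $[0,4]$, and $g(E+\sigma_Er)=\Delta_E(r)$ for $0<r<1$. Moreover $V[f]=V[f^*]<\infty$ by \eqref{eq:sob}. Since $\Xi\ge1/(4\pi^2)$ on $[0,4]^2$, we conclude that
\begin{equation}\label{eq:equiv}
V[f]<\infty\iff\iint_{[0,4]^2}F_f<\infty .
\end{equation}

\begin{lemma}\label{lem:outer}
Let $\gamma$ be a complex Borel function which vanishes on $[0,4]$.
\begin{itemize}
\item[(i)] For $E\in\cE$ we have $D_n[\gamma]\ge c\,h_E^{-1}\int_0^{h_E}|\gamma(E+\sigma_Er)|^2dr$, with $c$ independent of $\gamma$.
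\item[(ii)] If $\limsup\|\gamma P\|_2<\infty$ and $\varphi\in H^{1/2}(\RR)$, then $\|T(\varphi\gamma)-T(\varphi)T(\gamma)\|_1\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Keeping only pairs of points on opposite sides of $E$ gives
\[
D_n[\gamma]\ge\int_0^1|\gamma(E+\sigma_Eh_Es)|^2\int_{-1}^0k_n^{EE}(s,t)^2\,dt\,ds .
\]
Since $\Ai>0$ on $[-1,\infty)$, the kernel $K_{\Ai}$ is positive on $[-1,1]^2$. So (i) follows from Proposition \ref{prop:kernel}(iii).

For (ii), write
\[
T(\varphi\gamma)-T(\varphi)T(\gamma)=P\,(P\varphi-\varphi P)\one_{\mathcal O}\,\gamma P.
\]
The operator $P\varphi-\varphi P$ has kernel $K_n(x,y)(\varphi(y)-\varphi(x))$. The trace norm is therefore at most $(2\iint_{\RR\times\mathcal O}F_\varphi\Phi_n)^{1/2}\|\gamma P\|_2$, which tends to $0$ by \eqref{eq:sob}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}
\begin{proof}
For each $n$ the function $K_n(x,x)$ is bounded. By the growth condition and Proposition \ref{prop:kernel}(iii), $\|fP\|_2<\infty$ for large $n$. Thus $\Var\cN_n[f]=D_n[f]$, and the bound on the $\liminf$ is part of Proposition \ref{prop:sobolev}.

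Let $V[f]<\infty$ and write $f=f^*+g$ as in Section \ref{sec:setup}. Then $D_n[f^*]\to V[f]$. Lemma \ref{lem:outer}(i) and \eqref{eq:scales} give
\begin{equation}\label{eq:lower}
\limsup D_n[g]\ge cM[f].
\end{equation}
If $M[f]=\infty$, then \eqref{eq:twosided} follows from the triangle inequality for $D_n^{1/2}$. From now on assume $M[f]<\infty$.

Fix $E\in\cE$, $S\ge0$ and $0<\delta<1$, and let $h=h_E$. Writing $e^{-s}=\int_s^\infty e^{-t}dt$, we find
\[
\int_S^{\delta/h}\Delta_E(hs)^2e^{-s}ds\le\Big(\sup_{r\le\delta}\frac1r\int_0^r\Delta_E^2\Big)\int_S^\infty te^{-t}dt .
\]
Also $\int_{\delta/h}^\infty g(E+\sigma_Ehs)^2e^{-s}ds\to0$ by the growth condition. Letting $n\to\infty$ and then $\delta\to0$, we obtain
\begin{equation}\label{eq:tail}
\limsup_n\sum_{E\in\cE}\int_S^\infty g(E+\sigma_Eh_Es)^2e^{-s}ds\le(S+1)e^{-S}M[f].
\end{equation}
With $S=0$, this and \eqref{eq:D} give $\limsup D_n[g]\le\limsup\|gP\|_2^2\le CM[f]$. By Lemma \ref{lem:outer}(ii), the covariance of $\cN_n[f^*]$ and $\cN_n[g]$ tends to $0$. Hence
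\[
\Var\cN_n[f]=V[f]+D_n[g]+o(1),
\]
and together with \eqref{eq:lower} this proves \eqref{eq:twosided}.

For \eqref{eq:varexp}, discard from $\cN_n[g]$ and from each $Y_E(h_E)$ the points whose edge coordinate $s$ exceeds $S$. By \eqref{eq:tail} and $K_{\Ai}(s,s)\le Ce^{-s}$, the discarded parts have variance at most $C(S+1)e^{-S}M[f]+o(1)$. The functions $\Delta_E(h_E\,\cdot)$ are bounded in $L^2[0,S]$, and $k_n^{EE'}\to\delta_{EE'}K_{\Ai}$ uniformly on $[0,S]^2$. So the variance of the truncated $\cN_n[g]$ equals the sum of the variances of the truncated $Y_E(h_E)$, up to $o(1)$. Now let $S\to\infty$.
\end{proof}

\section{Convergence in distribution (proof of Theorem \ref{thm:clt})}

\subsection{Definitions and relevant background}
We collect some standard facts. Andr\'eief's identity says that $\EE\prod_j\varphi(\lambda_j)=\det T(\varphi)$ for bounded $\varphi$. If $|\varphi|=1$ and the $s_j$ are the singular values of $T(\varphi)$, then by \eqref{eq:D}
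\[
\prod_js_j^2\le\exp\Big(\sum_js_j^2-n\Big)=e^{-D_n[\varphi]}.
\]
Thus, for every real Borel function $f$,
\begin{equation}\label{eq:cf}
\big|\EE\,e^{it\cN_n[f]}\big|^2\le\exp\big(-D_n[e^{itf}]\big).
\end{equation}
For $n\times n$ contractions $B$ and $B'$ we have
\begin{equation}\label{eq:det}
|\det B-\det B'|\le\|B-B'\|_1 .
\end{equation}
To see this, differentiate the determinant along the segment from $B$ to $B'$, and note that the adjugate of a contraction is a contraction. We also use the elementary bound
\begin{equation}\label{eq:avg}
\int_0^1|e^{ity}-1|^2dt\ge c\min(y^2,1)\qquad(y\in\RR).
\end{equation}
Finally, $K_{\Ai}(s,s)=\int_s^\infty\Ai^2$, and the Mellin transform of $\Ai^2$ is known \cite[9.11.15]{DLMF}. Together they give
\begin{equation}\label{eq:Mellin}
\int_0^\infty s^{z-1}K_{\Ai}(s,s)\,ds=\frac{2\,\Gamma(z)}{\sqrt\pi\,12^{(2z+7)/6}\,\Gamma(\frac z3+\frac76)}\qquad(\operatorname{Re}z>0).
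\end{equation}
At $z=1$ this is $\EE N_+=\tau<\frac14$. In particular, for every $f$ and $h$,
\begin{equation}\label{eq:atom}
\PP(Y_E(h)=0)>\tfrac34,\qquad|\EE\,e^{itY_E(h)}|>\tfrac12 .
\end{equation}

\subsection{Regularity of $f$ from that of $e^{itf}$}
The truncated energy in the next lemma arises in lifting problems for Sobolev maps \cite{VS}. The proof is a version with medians of the familiar description of Besov spaces through dyadic averages, as in \cite{BP}.

\begin{lemma}\label{lem:trunc}
Let $f:[0,1]\to\RR$ be Borel, and suppose that
\[
J:=\iint_{[0,1]^2}\frac{\min(|f(x)-f(y)|^2,1)}{(x-y)^2}\,dx\,dy<\infty .
\]
Then $\iint_{[0,1]^2}F_f<\infty$.
\end{lemma}
\begin{proof}
For each dyadic interval $I$ choose a median $\med(I)$ of $f$ on $I$. Let $\mathcal P_k$ be the set of pairs $(I,I')$ such that $|I|=2^{-k}$ and $I'$ is either a half of $I$ or an adjacent dyadic interval of the same length. On at least a quarter of $I\times I'$ we have $|f(x)-f(y)|\ge|\med(I)-\med(I')|$. Therefore
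\[
\sum_{k\ge0}\sum_{\mathcal P_k}\min\big(|\med(I)-\med(I')|^2,1\big)\le C\sum_{k\ge0}4^k\iint_{|x-y|\le2^{1-k}}\min(|f(x)-f(y)|^2,1)\le CJ .
\]
Only finitely many terms on the left can equal $1$, so the truncation does not affect convergence. That is, the numbers $d_k:=\sum_{\mathcal P_k}|\med(I)-\med(I')|^2$ are summable.

Let $f_k$ equal $\med(I)$ on each dyadic interval $I$ of length $2^{-k}$. For $x\in I$, at least half of the points $y\in I$ satisfy $|f(x)-f(y)|\ge|f(x)-\med(I)|$. Hence $\int\min(|f-f_k|^2,1)\le2^{1-k}J$, and $f_k\to f$ in measure. Since $\|f_{k+1}-f_k\|_{L^2}^2\le2^{-k}d_k$, it follows that
\[
2^{k/2}\|f-f_k\|_{L^2}\le\sum_{j\ge k}2^{-(j-k)/2}d_j^{1/2}.
\]
The right side is square summable in $k$ by Young's inequality. For $2^{-k-1}<r\le2^{-k}$ we have $\int_0^{1-r}|f_k(x+r)-f_k(x)|^2dx\le rd_k$. Thus
\[
\iint_{[0,1]^2} F_f=2\int_0^1\int_0^{1-r}\frac{|f(x+r)-f(x)|^2}{r^2}\,dx\,dr\le C\sum_k\big(2^k\|f-f_k\|_{L^2}^2+d_k\big)<\infty.\qedhere
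\]
\end{proof}

\begin{lemma}\label{lem:exp}
If $f$ is real and $V[f]=\infty$, then $V[e^{itf}]=\infty$ for almost every $t$.
\end{lemma}
\begin{proof}
The function $p(t):=V[e^{itf}]^{1/2}$ is measurable and even. It is subadditive, because $|e^{i(s+t)y}-1|\le|e^{isy}-1|+|e^{ity}-1|$. Suppose that $p$ is finite on a set of positive measure. Then it is bounded on some set $B$ of positive measure, and hence on $B-B$. By Steinhaus's theorem, $B-B$ is a neighbourhood of $0$. By subadditivity, $p$ is bounded on $[0,1]$.

Integrating $p^2$ over $[0,1]$, and using \eqref{eq:avg} and $\Xi\ge1/(4\pi^2)$, we see that $f(4\,\cdot)$ satisfies the hypothesis of Lemma \ref{lem:trunc}. By \eqref{eq:equiv} we get $V[f]<\infty$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
\begin{proof}
(a) By Lemma \ref{lem:exp} and Proposition \ref{prop:sobolev}, $D_n[e^{itf}]\to\infty$ for almost every $t$. For these $t$, \eqref{eq:cf} gives $\EE\,e^{it\cN_n[f]}\to0$. Esseen's inequality \cite{Esseen} states that every real random variable $\xi$ satisfies
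\[
\sup_c\PP(|\xi-c|\le L)\le CL\int_{-1/L}^{1/L}|\EE\,e^{it\xi}|\,dt .
\]
The claim follows by dominated convergence.

(b) Write $f=f^*+g$ and put $\mu_n:=\EE\,\cN_n[f^*]$. The function $\varphi=e^{itf^*}-1$ lies in $H^{1/2}(\RR)$. The function $\gamma=e^{itg}-1$ vanishes on $[0,4]$, and $\|\gamma P\|_2^2\le4\int_{\mathcal O}K_n(x,x)dx\le C$ by Proposition \ref{prop:kernel}(iii). Moreover
\[
T(e^{itf})-T(e^{itf^*})T(e^{itg})=T(\varphi\gamma)-T(\varphi)T(\gamma).
\]
Lemma \ref{lem:outer}(ii), the bound \eqref{eq:det} and the CLT for $f^*$ now give
\begin{equation}\label{eq:factor}
\EE\,e^{it(\cN_n[f]-\mu_n)}=e^{-t^2V[f]/2}\,\EE\,e^{it\cN_n[g]}+o(1).
\end{equation}
In the edge variables, the Fredholm expansion of the last expectation is
\[
\sum_{l\ge0}\frac1{l!}\sum_{E_1,\dots,E_l\in\cE}\int_{\RR_+^l}\prod_{i=1}^l\gamma(E_i+\sigma_{E_i}h_{E_i}s_i)\,\det\big[k_n^{E_iE_j}(s_i,s_j)\big]_{i,j\le l}\,ds .
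\]
The matrices are positive semidefinite, so by Hadamard's inequality their determinants are at most $C^le^{-s_1-\dots-s_l}$. Since $|\gamma|\le2$, dominated convergence allows us to replace $k_n^{EE'}$ by $\delta_{EE'}K_{\Ai}$ with total error $o(1)$. The result is the same expectation for independent Airy processes at the soft edges. The functions $g(E+\sigma_Eh_Es)$ and $\Delta_E(h_Es)$ agree for $0<s<1/h_E$, and the probability of an Airy point beyond $1/h_E$ tends to $0$. Hence
\begin{equation}\label{eq:airy}
\EE\,e^{it\cN_n[g]}=\prod_{E\in\cE}\EE\,e^{itY_E(h_E)}+o(1),
\end{equation}
which proves (b).

(c) Assume \eqref{eq:cond}. Then $\Delta_E(h\,\cdot)\to0$ in measure on bounded intervals as $h\downarrow0$, so
\[
|\EE\,e^{itY_E(h)}-1|\le\int_0^\infty|e^{it\Delta_E(hs)}-1|\,K_{\Ai}(s,s)\,ds\to0 .
\]
By (b), $\cN_n[f]-\mu_n\Rightarrow N(0,V[f])$.

Conversely, let $\cN_n[f]-c_n$ converge to a Gaussian of variance $V_0\ge0$. Then $V[f]<\infty$ by (a), and \eqref{eq:factor} gives
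\[
|\EE\,e^{it\cN_n[g]}|\to e^{-(V_0-V[f])t^2/2}.
\]
By \eqref{eq:airy} and \eqref{eq:atom}, this limit lies in $[\frac14,1]$ for every $t$. Hence $V_0=V[f]$, and the limit is $1$. Applying \eqref{eq:cf} to $g$, we get $D_n[e^{itg}]\to0$. Lemma \ref{lem:outer}(i) with $\gamma=e^{itg}-1$ then shows that
\[
\frac1{h_E}\int_0^{h_E}|e^{it\Delta_E(r)}-1|^2dr\to0\qquad\text{for all }t\in\RR,\ E\in\cE .
\]
Integrating over $t\in[0,1]$, and using \eqref{eq:avg} and \eqref{eq:scales}, we obtain \eqref{eq:cond}.
\end{proof}

\section{Classification of limit laws (proof of Theorem \ref{thm:laws})}

\subsection{Definitions and relevant background}
In this section we assume (H), and $f$ is bounded. Write $\Delta=\Delta_4$, $Y=Y_4$ and $h(n)=h_4(n)$. Note that $h(n+1)/h(n)\to1$.

Let $\rho_l(s)=\det[K_{\Ai}(s_i,s_j)]_{i,j\le l}$. By Hadamard's inequality $\int_{\RR_+^l}\rho_l\le\tau^l$. These integrals are the factorial moments of $N_+$, so $N_+$ has all exponential moments. We have $|Y(h)|\le\|\Delta\|_\infty N_+$, and
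\begin{equation}\label{eq:moments}
\EE\,Y(h)^k=\sum_{\{B_1,\dots,B_l\}}\int_{\RR_+^l}\prod_{i=1}^l\Delta(hs_i)^{|B_i|}\,\rho_l(s)\,ds,
\end{equation}
where the sum is over the partitions of $\{1,\dots,k\}$. For $k\ge1$ consider the statement
\begin{itemize}
\item[$(\mathrm A_k)$] as $h\downarrow0$, the function $\Delta(h\,\cdot)^k$ converges weak-$*$ in $L^\infty(\RR_+)$ to a constant $\nu_k$.
\end{itemize}
Testing against indicators of intervals $(0,S)$ shows that $(\mathrm A_k)$ is equivalent to $h^{-1}\int_0^h\Delta^k\to\nu_k$. As $\Delta$ is bounded, all the $(\mathrm A_k)$ hold if and only if the limit $\nu$ in Theorem \ref{thm:laws} exists. The $\nu_k$ are then its moments.

Tensor products span a dense subspace of $L^1(\RR_+^l)$. Hence, if $(\mathrm A_{|B_i|})$ holds for every block of a partition, the corresponding term of \eqref{eq:moments} converges as $h\downarrow0$ to
\begin{equation}\label{eq:term}
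\nu_{|B_1|}\cdots\nu_{|B_l|}\int_{\RR_+^l}\rho_l .
\end{equation}

We use Wiener's Tauberian theorem \cite{Wiener} in multiplicative form. Let $\rho\in L^1(\RR_+)$ satisfy $\int_0^\infty s^{iy}\rho(s)ds\ne0$ for all real $y$, and let $G\in L^\infty(\RR_+)$. If $\int_0^\infty G(hs)\rho(s)ds$ converges as $h\downarrow0$, then $G(h\,\cdot)$ converges weak-$*$ to a constant. The right side of \eqref{eq:Mellin} has no zero on the line $\operatorname{Re}z=1$, so the theorem applies to $\rho=\rho_1$.

\subsection{Proof of Theorem \ref{thm:laws}}
\begin{proof}
Suppose that $V[f]<\infty$ and that $\nu$ exists. By \eqref{eq:moments} and \eqref{eq:term}, the moments of $Y(h)$ converge to those of $\sum_{j\le N_+}\xi_j$. This variable has exponential moments, so $Y(h)$ converges to it in distribution. Since $g$ is bounded, Proposition \ref{prop:kernel}(iii) and $(\mathrm A_1)$ give
\[
\EE\,\cN_n[f]-\mu_n=\EE\,\cN_n[g]\to\tau\nu_1 .
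\]
The stated limit now follows from Theorem \ref{thm:clt}(b).

Conversely, suppose that $\cN_n[f]-c_n$ converges in distribution. By Theorem \ref{thm:clt}(a), $V[f]<\infty$. By Theorem \ref{thm:clt}(b) and L\'evy's continuity theorem, $Y(h(n))+\mu_n-c_n$ converges in distribution. By \eqref{eq:atom}, this variable has an atom of mass more than $\frac34$ at $\mu_n-c_n$. Tightness forces $\mu_n-c_n$ to be bounded, and each of its limit points is an atom of the limit law of mass at least $\frac34$. There is only one such atom, so $\mu_n-c_n$ converges. Hence $Y(h(n))$ converges in distribution. Its moments converge as well, because $|Y|\le\|\Delta\|_\infty N_+$.

Dilations act continuously on $L^1(\RR_+^l)$, so \eqref{eq:moments} is a uniformly continuous function of $\log h$. Since $h(n+1)/h(n)\to1$, it follows that $\EE\,Y(h)^k$ converges as $h\downarrow0$, for every $k$.

We now prove $(\mathrm A_k)$ by induction. Let $k\ge1$, and assume $(\mathrm A_j)$ for all $j<k$. By \eqref{eq:term}, every term of \eqref{eq:moments} with at least two blocks converges. So does the sum, and therefore so does the one remaining term,
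\[
\int_0^\infty\Delta(hs)^k\rho_1(s)\,ds .
\]
Wiener's theorem gives $(\mathrm A_k)$. Thus all the $(\mathrm A_k)$ hold, and $\nu$ exists.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Banerjee} D. Banerjee, Independence of linear spectral statistics and the point process at the edge of Wigner matrices, arXiv:2210.07878.
\bibitem{BCI} A. Bogatskiy, T. Claeys and A. Its, Hankel determinant and orthogonal polynomials for a Gaussian weight with a discontinuity at the edge, \emph{Comm. Math. Phys.} 347 (2016).
\bibitem{Bornemann} F. Bornemann, Asymptotic independence of the extreme eigenvalues of GUE, arXiv:0902.3870.
\bibitem{BP} M. Bourdon and H. Pajot, Cohomologie $\ell_p$ et espaces de Besov, \emph{J. Reine Angew. Math.} 558 (2003).
\bibitem{BD} J. Breuer and M. Duits, Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients, \emph{J. Amer. Math. Soc.} 30 (2017); arXiv:1309.6224.
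\bibitem{DE} P. Diaconis and S. N. Evans, Linear functionals of eigenvalues of random matrices, \emph{Trans. Amer. Math. Soc.} 353 (2001).
\bibitem{Esseen} C.-G. Esseen, On the Kolmogorov--Rogozin inequality for the concentration function, \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966).
\bibitem{Forrester} P. J. Forrester, The spectrum edge of random matrix ensembles, \emph{Nuclear Phys. B} 402 (1993).
\bibitem{Hu} H. Hu, On the regularity conditions in the CLT for the LUE, arXiv:2310.08509.
\bibitem{Johansson} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998).
\bibitem{Kopel} P. Kopel, Regularity conditions for convergence of linear statistics of GUE, arXiv:1510.02988.
\bibitem{LS} B. Landon and P. Sosoe, Almost-optimal bulk regularity conditions in the CLT for Wigner matrices, arXiv:2204.03419.
\bibitem{LP} A. Lytova and L. Pastur, Central limit theorem for linear eigenvalue statistics of random matrices with independent entries, \emph{Ann. Probab.} 37 (2009).
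\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, \url{https://dlmf.nist.gov}.
\bibitem{Shcherbina} M. Shcherbina, Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices, \emph{J. Math. Phys. Anal. Geom.} 7 (2011).
\bibitem{SW} P. Sosoe and P. Wong, Regularity conditions in the CLT for linear eigenvalue statistics of Wigner matrices, \emph{Adv. Math.} 249 (2013).
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{TWAiry} C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, \emph{Comm. Math. Phys.} 159 (1994).
\bibitem{TW} C. A. Tracy and H. Widom, Fredholm determinants, differential equations and matrix models, \emph{Comm. Math. Phys.} 163 (1994).
\bibitem{VS} J. Van Schaftingen, Lifting of fractional Sobolev mappings to noncompact covering space, arXiv:2301.07663.
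\bibitem{Wiener} N. Wiener, Tauberian theorems, \emph{Ann. of Math.} 33 (1932).
\bibitem{Zhang} A. Zhang, Almost-optimal CLT for G$\beta$E via Lorentzian polynomials, arXiv:2610.24211.
\end{thebibliography}
\end{document}
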